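# A Sharp Logarithmic Acceleration for Potential Equilibrium Problems with Strongly Pseudomonotone Derivative in Real Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inertial terms are added to extragradient methods in order to speed them up. We determine how much speed can be gained when the equilibrium problem has a potential. The bifunction is convex in its second argument and agrees with the increments of a possibly nonsmooth potential up to a quadratic error with constant $\ell$. Its directional derivative on the diagonal is $\gamma$-strongly pseudomonotone. For large $\kappa=\ell/\gamma$, we prove that the randomized, dimension-free number of bifunction queries needed for relative accuracy $\varepsilon$ is of order $(\kappa/\ln\kappa)\ln(1/\varepsilon)$. Thus the classical bound $\kappa\ln(1/\varepsilon)$ can be improved on this class by a factor $\ln\kappa$, and by no more. The upper bound is attained by a restarted inertial method that is given $\ell$, $\gamma$ and a bound on the initial distance.

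**Keywords:** equilibrium problem; strong pseudomonotonicity; inertial method; weak convexity; oracle complexity

## 1. Background

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal K\times\mathcal K\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [1] is

$$\text{find } v^*\in\mathcal K \text{ such that } f(v^*,v)\ge 0\quad\text{for all } v\in\mathcal K. \tag{1}$$

The bifunction $f$ is called

(i) *$\gamma$-strongly pseudomonotone* if $f(u,v)\ge0$ implies $f(v,u)\le-\gamma\|u-v\|^2$;

(ii) *of Lipschitz type* if $f(u,w)\le f(u,v)+f(v,w)+L_1\|u-v\|^2+L_2\|v-w\|^2$.

Extragradient methods [2,3] treat (1) through convex subproblems of the form

$$\operatorname*{arg\,min}_{v\in\mathcal K}\Big\{\zeta f(u,v)+\tfrac12\|v-w\|^2\Big\}. \tag{2}$$

Under (i) and (ii), a suitable constant step reduces the distance to $v^*$ by a factor $\varepsilon$ after $O(\kappa\ln(1/\varepsilon))$ subproblems, with $\kappa$ of order $1+(L_1+L_2)/\gamma$. Kumam and Muangchoo [4] combined a subgradient extragradient method with inertia and diminishing steps. They proved strong convergence and observed in experiments that inertia helps. This raises the question of whether inertia can lower the order of the cost.

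Some further structure is needed, since rotation in a strongly monotone linear operator already forces order $\kappa$ [5,6]. The natural structure is a *potential*: a function $\varphi$ with $f(u,v)=\varphi(v)-\varphi(u)+O(\|u-v\|^2)$. The first test problem of [4] has one. For a strongly convex potential, classical acceleration gives order $\sqrt\kappa$ [7]. Strong pseudomonotonicity, however, does not make the potential convex.

Linear convergence for strongly quasiconvex functions is known for gradient, heavy-ball and Nesterov-type methods [8,9]; see [10,11] for proximal and hybrid extragradient methods. To our knowledge, none of these results gives a bound $o(\kappa)$. The accelerated methods of [12,13] require quasar-convexity, which is a different hypothesis.

We show that the optimal cost on the class described in Section 2 is

$$\Theta\Big(\frac{\kappa}{\ln\kappa}\,\ln\frac1\varepsilon\Big).$$

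The class contains every problem that satisfies the hypotheses of [4] and has a potential. It is somewhat larger, because we require (i) only of the directional derivative of $f$. The lower bound is proved for this larger class.

Several of our tools are known. Two-sided models and Moreau envelopes of weakly convex functions are used as in [14], and [13] uses the envelope for acceleration under constraints. The random inertial parameter comes from continuized acceleration [15,16]. The unbiased proximal step follows [17,18]. The lower bound uses the idea of a chain that is revealed one link per query [19,20]. The new ingredients are an inequality for projections onto sublevel sets (Lemma 5) and a potential that shows the resulting gain to be sharp (Lemmas 8 and 9).

Section 2 gives the hypotheses and basic facts. Section 3 contains the method and both bounds, and Section 4 gives examples.

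## 2. Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. When $f(u,\cdot)$ is convex, put

$$f'(u,v)=\lim_{s\downarrow0}\frac{f(u,u+s(v-u))}{s}\in[-\infty,f(u,v)].$$

We assume that (1) has a solution $v^*$ and that the following conditions hold.

**(A1)** $f'$ is $\gamma$-strongly pseudomonotone on $\mathcal K$.

**(A2)** There is $\varphi:\mathcal K\to\mathbb R$ with $|f(u,v)-\varphi(v)+\varphi(u)|\le\frac\ell2\|u-v\|^2$ for all $u,v\in\mathcal K$.

**(A3)** $f(u,\cdot)$ is convex and lower semicontinuous for every $u\in\mathcal K$.

Write $\kappa=\ell/\gamma$, and assume $\kappa\ge2$. Since $f'\le f$, strong pseudomonotonicity of $f$ implies (A1). Condition (A2) implies (ii) with $L_1=L_2=3\ell/2$. It also shows that $f'(u,v)$ is the derivative of $\varphi$ at $u$ in the direction $v-u$. A sufficient condition for (A1) is

$$\varphi(v)\le\varphi(u)\ \Longrightarrow\ f'(u,v)\le-\gamma\|u-v\|^2. \tag{3}$$

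Indeed, if $u\neq v$ and $f'(u,v)\ge0$, then (3) forces $\varphi(v)>\varphi(u)$, and (3) applies with $u$ and $v$ exchanged.

**The cost of a method.** A method is given $\mathcal K$, $\ell$, $\gamma$, a point $u_0\in\mathcal K$ and a number $R\ge\|u_0-v^*\|$. A *query* at $u\in\mathcal K$ returns the whole function $f(u,\cdot)$, so one query suffices to solve (2). Other computations are not counted. Let $\mathcal N(\kappa,\varepsilon)$ be the least number of queries with which a randomized method, on every such problem in every Hilbert space, returns a point of $\mathcal K$ within distance $\varepsilon R$ of $v^*$ with probability at least $2/3$.

**Lemma 1.** *The function $\varphi+\frac\ell2\|\cdot\|^2$ is convex and lower semicontinuous on $\mathcal K$. If $f'(u,v)\ge0$, then $\varphi(v)\ge\varphi(u)$. Moreover, $\varphi$ is quasiconvex and is minimized at $v^*$.*

**Proof.** Let $u_s=u+s(v-u)$. Convexity gives $0\le(1-s)f(u_s,u)+sf(u_s,v)$, so by (A2),

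$$\varphi(u_s)\le(1-s)\varphi(u)+s\varphi(v)+\tfrac\ell2s(1-s)\|u-v\|^2. \tag{4}$$

This is the asserted convexity. Lower semicontinuity follows from (A2) and (A3).

Suppose that $f'(u,v)\ge0$. For $0<s<1$ we have $f'(u,u_s)\ge0$, hence $f'(u_s,u)\le0$. The convex function $r\mapsto f(u_s,u_r)$ therefore has a nonnegative left derivative at its zero $r=s$. Thus $f(u_s,u_r)\ge0$ for $r\ge s$, and the same holds for $s=0$ by assumption. Summing (A2) over finer and finer partitions of the segment gives $\varphi(v)\ge\varphi(u)$.

In particular, $v^*$ minimizes $\varphi$. For any $q$ strictly between $u$ and $v$, convexity gives $f'(q,u)\ge0$ or $f'(q,v)\ge0$. Hence $\varphi(q)\le\max\{\varphi(u),\varphi(v)\}$. □

From here to the end of Section 3.1, we multiply $f$ by a constant so that $\ell=1/200$ and $\gamma=1/(200\kappa)$. For $w\in\mathcal H$, define

$$M(w)=\min_{u\in\mathcal K}\Big\{\varphi(u)+\tfrac12\|u-w\|^2\Big\}.$$

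Let $p(w)$ be the minimizer and $G(w)=w-p(w)$. Clearly

$$M(P_{\mathcal K}w)\le M(w),\qquad \varphi(v^*)\le M(w)\le\varphi(v^*)+\tfrac12\|w-v^*\|^2.$$

**Lemma 2.** *The following hold for all $w,w'\in\mathcal H$.*

(a) *$\nabla M=G$ is $3$-Lipschitz, and $M(w')\le M(w)+\langle G(w),w'-w\rangle+\frac12\|w'-w\|^2$.*

(b) *If $u\in\mathcal K$ and $\varphi(u)<\varphi(p(w))$, then $\langle G(w),u-w\rangle\le0$.*

(c) *$\langle G(w),w-v^*\rangle\ge\frac\gamma2\|w-v^*\|^2$, and $\|G(w)\|\le\|w-v^*\|\le400\kappa\|G(w)\|$.*

**Proof.** The function $\frac12\|\cdot\|^2-M$ is the conjugate of a closed $(1-\ell)$-strongly convex function. It is therefore convex and has the $(1-\ell)^{-1}$-Lipschitz gradient $p$. This gives (a).

Optimality of $p=p(w)$ gives $f'(p,u)\ge\langle G(w),u-p\rangle$ for $u\in\mathcal K$. If $\varphi(u)<\varphi(p)$, the left side is negative by Lemma 1, and (b) follows. Finally, (A1) gives $f'(p,v^*)\le-\gamma\|p-v^*\|^2$. Hence

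$$\langle G(w),w-v^*\rangle\ge\|G(w)\|^2+\gamma\|p-v^*\|^2,$$

which implies (c). □

**Lemma 3.** *Given $w$, put $v_0=P_{\mathcal K}w$ and*

$$v_{j+1}=\operatorname*{arg\,min}_{v\in\mathcal K}\Big\{f(v_j,v)+\tfrac12\|v-w\|^2\Big\}.$$

*Then $\|v_j-p(w)\|\le8^{-j}\|G(w)\|$. Let $J\ge0$ be a random integer with $\mathbb P(J\ge j)=2^{-j}$, and set*

$$\widehat G(w)=w-v_1-\sum_{j=1}^{J}2^j(v_{j+1}-v_j).$$

*This vector costs two queries on average. It satisfies $\mathbb E\widehat G(w)=G(w)$, and always $\|\widehat G(w)-G(w)\|\le\frac12\|G(w)\|$.*

**Proof.** Let $e_j=\|v_j-p(w)\|$, so that $e_0\le\|G(w)\|$. The subproblem is $1$-strongly convex. Comparing its values at $p(w)$ and $v_{j+1}$, and using (A2) and the optimality of $p(w)$, we obtain

$$e_{j+1}^2\le\ell\big(e_j^2+\|v_{j+1}-v_j\|^2\big)\le\ell\big(3e_j^2+2e_{j+1}^2\big).$$

Thus $e_{j+1}\le e_j/8$. It follows that

$$\|\widehat G(w)-G(w)\|\le e_1+\sum_{j\ge1}2^j(e_j+e_{j+1})\le e_0/2.$$

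Taking expectations term by term gives $\mathbb E\widehat G(w)=w-p(w)$. The number of queries is $J+1$. □

## 3. Main Results

### 3.1. The accelerated method

We first assume that $\operatorname{diam}\mathcal K\le1$. Put

$$a=\Big\lfloor\frac{\log_2\kappa}{50}\Big\rfloor,\qquad\delta=4^{-a},\qquad\mu=\delta^2,$$

and suppose that $\kappa$, and hence $a$, exceeds a sufficiently large absolute constant.

The following routine starts at $y$ and returns an approximate projection of an anchor $z$ onto a sublevel set.

**Lemma 4.** *Given $y,z\in\mathcal K$, one can compute with at most $C\mu^{-5}$ queries a point $x=\mathcal A(y,z)\in\mathcal K$ such that*

$$M(x)\le M(y)+\mu,\qquad\|G(x)\|\le2\mu, \tag{5}$$

$$\langle z-x,u-x\rangle\le\mu\quad\text{for all }u\in\mathcal K\text{ with }\varphi(u)<M(x)-2\mu^2, \tag{6}$$

$$\|x-v^*\|^2+\|x-z\|^2\le\|z-v^*\|^2+2\mu. \tag{7}$$

**Proof.** Let $\psi=M+\frac\mu2\|\cdot-z\|^2$ and start from $x=y$. Use Lemma 3 to find $\tilde p\in\mathcal K$ within $\mu^2/4$ of $p(x)$, and put $r=x-\tilde p+\mu(x-z)$. Stop if $\|r\|\le3\mu^2/4$.

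Otherwise replace $x$ by $x-r/2$, a convex combination of $x$, $\tilde p$ and $z$, and repeat. In this case $\|r-\nabla\psi(x)\|\le\|r\|/3$, so Lemma 2(a) shows that $\psi$ decreases by at least $\|r\|^2/12$. Since $\psi(y)-\inf\psi\le1$, there are at most $C\mu^{-4}$ iterations, each using $O(\ln(1/\mu))$ queries.

At termination, $\psi(x)\le\psi(y)$ and $\|G(x)-\mu(z-x)\|\le\mu^2$. This gives (5), and hence $\varphi(p(x))\ge M(x)-2\mu^2$. Lemma 2(b) now gives (6). By Lemma 2(c), the inequality in (6) also holds for $u=v^*$, which is (7). □

For an integer $i\ge1$, let $\pi(i)$ be $i$ minus the largest power of two dividing $i$.

---

**Algorithm 1.** Inertial method with dyadic anchors.

**Step 0:** Given $u_0\in\mathcal K$, set $x_0=\mathcal A(u_0,u_0)$, $y=z=x_0$, $i=0$ and $\sigma=0$. Perform Steps 1–3 for $n=1,\dots,n_0$.

**Step 1:** Draw a fresh $\theta\in[0,1]$ with $\mathbb P(\theta>s)=(1-s)^a$, and set $w_n=y+\theta(z-y)$.

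**Step 2:** Compute a fresh $\widehat G=\widehat G(w_n)$ and set, in this order,
$$y:=w_n-\tfrac12\widehat G,\qquad z:=z-\tfrac a4\widehat G,\qquad\sigma:=\sigma+\|z-y\|^2.$$

**Step 3:** If $\sigma\ge\delta$, restart as follows.

1. Set $z:=\mathcal A(P_{\mathcal K}y,P_{\mathcal K}z)$.
2. Estimate $M(x_i)-M(z)$ to within $\delta$. If the estimate is at least $3\delta$, set $i:=i+1$, then $x_i:=\mathcal A(z,x_{\pi(i)})$, and then $z:=\mathcal A(x_i,z)$.
3. Set $y:=z$ and $\sigma:=0$.

**Output:** $\bar u=P_{\mathcal K}\big(\frac1{n_0}\sum_{n=1}^{n_0}w_n\big)$.

---

The estimate in Step 3 is a Riemann sum for the integral of $G$ along a segment. By Lemmas 2(a) and 3, it costs at most $C\delta^{-2}$ queries. No values of $\varphi$ are needed.

By (5), the points $x_i$ satisfy

$$M(x_i)\le M(x_{i-1})-\delta. \tag{8}$$

This alone bounds their number by about $\|u_0-v^*\|^2/\delta$. The choice of anchors improves the bound by the square of a logarithm.

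**Lemma 5.** *The final value $I$ of the index $i$ always satisfies*

$$(I+1)\delta\le C\big(a^{-2}\|u_0-v^*\|^2+2^{-a}\big).$$

**Proof.** We may assume that $2^m\le I<2^{m+1}$ with $m>a$, since otherwise the claim follows from $\delta=4^{-a}$.

Take a dyadic interval $[i,k]\subset[0,2^m]$ of length at least two, with midpoint $j$. Then $\pi(j)=i$. Put

$$r=\|x_k-x_i\|,\qquad V=M(x_i)-M(x_k).$$

Define $r_1,V_1$ for $[i,j]$ and $r_2,V_2$ for $[j,k]$ in the same way, so that $V=V_1+V_2$. Lemma 2(a) and (5) give $V\le2\mu+r^2/2$. Since $V\ge\delta\ge4\mu$, we have $V\le r^2$. We claim that

$$\frac{r_1+\sqrt{V_1}+r_2+\sqrt{V_2}}{\sqrt2}\le r+\sqrt V-\frac{\sqrt V}{100}. \tag{9}$$

Write $p_i=p(x_i)$ and $p_k=p(x_k)$. Call $t\in[0,\frac14]$ *admissible* if

$$\varphi\big(p_k+t(p_i-p_k)\big)<M(x_j)-2\mu^2.$$

The point on the left lies within $2\mu$ of $x_k+t(x_i-x_k)$. For admissible $t$, inequality (6) therefore gives

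$$(1-t)\langle x_j-x_i,x_k-x_i\rangle\ge r_1^2-3\mu.$$

Expanding $r_2^2$, we get $(1+2t)r_1^2+r_2^2\le r^2+8\mu$. By the Cauchy–Schwarz inequality,

$$\frac{r_1+r_2}{\sqrt2}\le\Big(\frac{1+t}{1+2t}\Big)^{1/2}\sqrt{r^2+8\mu}\le r-\frac{tr}{3}+3\sqrt\mu. \tag{10}$$

Note that $3\sqrt\mu\le\sqrt V/100$ for large $a$.

If $V_2\le V/4$, then $(\sqrt{V_1}+\sqrt{V_2})/\sqrt2\le0.97\sqrt V$. The value $t=0$ is admissible by (8), and (9) follows from (10).

If $V_2>V/4$, put $q=p_k+(\sqrt V/r)(p_i-p_k)$. This point lies on $[p_k,p_i]$, so quasiconvexity gives $\varphi(q)\le M(x_i)$. Also $\|q-p_k\|\le2\sqrt V$. By (4),

$$\varphi\big(p_k+\tfrac1{16}(q-p_k)\big)\le M(x_k)+\frac V{16}+\frac{\ell V}{8}<M(x_j)-\frac V8.$$

Hence $t=\sqrt V/(16r)$ is admissible. Now $tr/3=\sqrt V/48$ and $\sqrt{V_1}+\sqrt{V_2}\le\sqrt{2V}$, so (10) again gives (9).

Let $S_h$ be the sum of $r+\sqrt V$ over the $2^{m-h}$ dyadic intervals of length $2^h$. Each has $V\ge2^h\delta$. Thus (9) implies

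$$2^{h/2}S_h\ge2^{(h-1)/2}S_{h-1}+2^m\sqrt\delta/100\qquad(1\le h\le m).$$

Summing over $h$ gives $S_m\ge m\sqrt{2^m\delta}/100$. On the other hand, $S_m\le2\|x_{2^m}-x_0\|$. Since $\pi(2^m)=0$, two applications of (7) give $\|x_{2^m}-x_0\|^2\le\|u_0-v^*\|^2+4\mu$. Therefore

$$m^22^m\delta\le C\big(\|u_0-v^*\|^2+\mu\big),$$

and the lemma follows because $m>a$. □

**Lemma 6.** *Put $d=z-y$ and*

$$\Phi(y,z)=M(y)+\frac2{a^2}\|z-v^*\|^2+\frac1{a^3}\|d\|^2.$$

*If Steps 1 and 2 take $(y,z)$ through the point $w$ to $(y^+,z^+)$, then, conditionally on the past,*

$$\mathbb E\,\Phi(y^+,z^+)\le\Phi(y,z)-\frac{\gamma}{2a}\mathbb E\|w-v^*\|^2-\frac{\|d\|^2}{2a^4}.$$

**Proof.** Write $G=G(w)$. The density of $\theta$ is $a(1-s)^{a-1}$, so

$$\mathbb EM(w)-M(y)=\int_0^1(1-s)^a\langle G(y+sd),d\rangle\,ds=\frac1a\mathbb E\langle G,z-w\rangle.$$

Given $w$, Lemma 3 shows that $\widehat G$ has mean $G$ and second moment at most $\frac54\|G\|^2$. Hence

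$$\mathbb EM(y^+)-\mathbb EM(w)\le\Big(-\frac12+\frac5{32}\Big)\mathbb E\|G\|^2,$$

$$\frac2{a^2}\big(\mathbb E\|z^+-v^*\|^2-\|z-v^*\|^2\big)\le-\frac1a\mathbb E\langle G,z-v^*\rangle+\frac5{32}\mathbb E\|G\|^2.$$

Finally, $d^+=(1-\theta)d-(\frac a4-\frac12)\widehat G$ and $\mathbb E(1-\theta)^2=a/(a+2)$. Young's inequality with weights $1+1/a$ and $1+a$ gives

$$\frac1{a^3}\big(\mathbb E\|d^+\|^2-\|d\|^2\big)\le-\frac{\|d\|^2}{2a^4}+\frac5{32}\mathbb E\|G\|^2.$$

Add the four relations. The coefficient of $\mathbb E\|G\|^2$ is negative, and the inner products sum to $-\frac1a\mathbb E\langle G,w-v^*\rangle$. Apply Lemma 2(c). □

**Lemma 7.** *With $n_0=\lceil C_0\kappa/a\rceil$ for a sufficiently large absolute constant $C_0$, Algorithm 1 uses at most $C\kappa/a$ queries on average, and*

$$\mathbb E\|\bar u-v^*\|^2\le\tfrac14\big(\|u_0-v^*\|^2+2^{-a/2}\big).$$

**Proof.** A *run* is a maximal sequence of inertial steps not interrupted by a restart. Its *drop* is the initial value of $M(y)$ minus the final value, taken before restarting. Let $\nu$ be the number of restarts.

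*Each run has drop at most $C\delta$.* Number its steps $k=0,\dots,n-1$. Let $y_k,d_k$ be the values before step $k$, and let $g_k$ be the norm of $G$ at the point chosen in Step 1. Then $d_0=0$, $g_0\le2\mu$, and $\sum_{k<n}\|d_k\|^2<\delta$. The formula for $d^+$ and Lemma 3 give

$$g_k\le\|d_k\|+\|d_{k+1}\|\qquad(k\le n-2).$$

If $n\ge2$, Lipschitz continuity of $G$ gives $g_{n-1}\le C(g_{n-2}+\|d_{n-1}\|)$. It also gives

$$M(y_k)-M(y_{k+1})\le C(g_k^2+\|d_k\|^2).$$

Summing proves the assertion.

*The sum of all drops is at most $C(I+1)\delta+\mu\nu$.* Consider the runs performed with a fixed value of $i$. The first starts at a level at most $M(x_i)+\mu$. Each later one starts above $M(x_i)-4\delta$, because the test in Step 3 failed. By (5), it also starts at most $\mu$ above the final level of its predecessor. Thus the drops of all but the last of these runs sum to at most $5\delta$, plus $\mu$ for each restart. The last contributes at most $C\delta$.

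Now sum Lemma 6 over all steps. A run that ends in a restart satisfies

$$\frac1{2a^4}\sum_{k<n}\|d_k\|^2+\frac{\|d_n\|^2}{a^3}\ge\frac\delta{2a^4}.$$

By (7), a restart increases $\|z-v^*\|^2$ by at most $4\mu$. For large $a$, we have $\mu+8\mu/a^2\le\delta/(4a^4)$. Telescoping within each run and using Lemma 5, we obtain

$$\frac\gamma{2a}\sum_{n=1}^{n_0}\mathbb E\|w_n-v^*\|^2+\frac{\delta}{4a^4}\mathbb E\nu\le C\big(a^{-2}\|u_0-v^*\|^2+2^{-a}\big). \tag{11}$$

By convexity of the squared norm,

$$\mathbb E\|\bar u-v^*\|^2\le\frac{C\kappa}{an_0}\big(\|u_0-v^*\|^2+a^22^{-a}\big),$$

which proves the error bound.

The inertial steps use $2n_0$ queries on average. By (11), $\mathbb E\nu\le Ca^4/\delta$. Initialization and restarts therefore use on average at most

$$Ca^4\delta^{-1}\mu^{-5}=Ca^42^{22a}\le C\sqrt\kappa$$

queries. □

We now remove the assumption on the diameter.

**Theorem 1.** *There is an absolute constant $\kappa_0$ such that, for the class* (A1)–(A3), *all $\kappa\ge\kappa_0$ and all $0<\varepsilon\le\frac12$,*

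$$\mathcal N(\kappa,\varepsilon)\le C\frac{\kappa}{\ln\kappa}\ln\frac1\varepsilon.$$

*The bound is attained by a randomized method that uses $f$ only through subproblems* (2), *over $\mathcal K$ or its intersection with a ball.*

**Proof.** Intersect $\mathcal K$ with the ball of radius $R$ about $u_0$. Divide lengths by $2R$ and $f$ by $4R^2$. This preserves the hypotheses and makes the diameter at most one. Apply Algorithm 1 successively $m\le a/4$ times on this set. By Lemma 7, the expected cost is at most $Cm\kappa/a$, and the result $u$ satisfies, in the original units,

$$\mathbb E\|u-v^*\|^2\le4R^2\big(4^{-m}+2^{-a/2}\big)\le8\cdot4^{-m}R^2. \tag{12}$$

If $\varepsilon\ge2^{-a/8}$, take $m=\lceil\log_2(1/\varepsilon)\rceil+4$. Markov's inequality, applied to the error and to the cost, proves the theorem in this case.

For smaller $\varepsilon$, call the procedure with $m=\lfloor a/4\rfloor$ a *block*. It has expected cost $O(\kappa)$. By (12), it turns a valid distance bound $R$ into the valid bound $2^{-a/8}R$, except with probability at most $32\cdot2^{-a/4}$.

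Failures can be detected. For $u\in\mathcal K$, let $\varrho(u)=\|u-v_1\|$, where $v_1$ is computed as in Lemma 3 with $w=u$ on the original set $\mathcal K$. This takes one query, and Lemmas 2(c) and 3 give

$$\tfrac12\varrho(u)\le\|u-v^*\|\le500\kappa\,\varrho(u).$$

If $\varrho(u)=0$, we are done. Otherwise start from $u$ with the valid bound $500\kappa\varrho(u)$. Since $2^{a/8}\ge\kappa^c$, a bounded number of blocks reduces this bound to $\varrho(u)/(2\kappa)$. Abandon the attempt if it exceeds $C\kappa$ queries. With probability at least $1/2$, it returns $u'$ with $\varrho(u')\le\varrho(u)/\kappa$. Replace $u$ by $u'$ only when this inequality holds.

We need $n=O(1+\ln(1/\varepsilon)/\ln\kappa)$ accepted attempts, and $6n$ attempts provide them with probability at least $2/3$. Since $\ln(1/\varepsilon)\ge c\ln\kappa$ in the present case, the total cost has the stated order. □

### 3.2. The matching lower bound

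We no longer normalize $\ell$. Define the $C^2$ function

$$b(k)=\begin{cases}k,&k\le1,\\1+\operatorname{arsinh}(k-1),&k\ge1.\end{cases}$$

For $k\ge1$ it satisfies $c/k\le b'(k)\le C/k$ and $|b''(k)|\le C/k^2$. Fix a large even integer $N$ and an integer $S\ge1$. Put $\alpha=2b(N)$, which is of order $\ln N$.

**The feasible set.** Take a rooted tree of depth $SN$ in which every non-leaf has $W=\lceil20\alpha SN\rceil$ children. A *flow* assigns a number $X_e\ge0$ to each node $e$, with value $\alpha$ at the root, so that the values at the children of a node sum to at most its own value. The depths $sN+1,\dots,(s+1)N$ form *stage* $s$, for $0\le s<S$.

To a flow we associate the Euclidean vector $x$ with coordinates $x_e=2^{-s}X_e$ for $e$ in stage $s$. These vectors form a polytope $\mathcal K$ containing $0$.

**The potential.** Choose a path $e_1,\dots,e_{SN}$ from a child of the root to a leaf, and write $X_i=X_{e_i}$. On $\mathcal K$, the sequence $X_i$ is nonincreasing. For $0\le s\le S$, let $z_s\in\mathcal K$ have flow $\alpha$ on $e_1,\dots,e_{sN}$ and zero on the other non-root nodes. Set

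$$Q_s(x)=\frac{4^s\|x-z_s\|^2}{4\alpha N}.$$

For $s'>s$ and $x\in\mathcal K$, we have $\|z_{s'}-z_s\|^2\le\frac43 4^{-s}\alpha^2N$ and $\langle x-z_s,z_{s'}-z_s\rangle\ge0$. Hence

$$Q_s(z_S)\le\alpha/3,\qquad4^{-s'}Q_{s'}(x)\le4^{-s}\big(Q_s(x)+\alpha/3\big). \tag{13}$$

Fix a stage $s<S$. Put $Y_j=X_{sN+j}-Q_s(x)$ for $1\le j\le N$, and $Y(r)=Y_{\min\{\lfloor r\rfloor,N\}}$ for $r\ge1$. With $k_+=\max\{k,0\}$, define

$$h_j(k,x)=b(k)-\int_0^14(1-r)^3\,Y\big(j+rk_+/4\big)\,dr.$$

The integral equals $Y_j$ for $k\le4$. For $k>0$ it equals $\int_0^\infty\omega_k(r)Y(j+r)\,dr$, where

$$\omega_k(r)=\frac{16}{k}\Big(1-\frac{4r}{k}\Big)_+^3.$$

Thus $h_j$ is $C^2$, and $h_j(k,\cdot)$ is $Q_s$ plus an affine function.

For $x\in\mathcal K$, monotonicity of $Y$ gives $\partial_kh_j\ge b'(k)>0$. So $h_j(\cdot,x)$ has a unique zero $k_j(x)$, and

$$k_j=Y_j\ \text{ if }Y_j\le1,\qquad k_j>1\ \text{ if }Y_j>1. \tag{14}$$

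In particular, $k_j\ge-Q_s$. Put $T_s=\min_{1\le j\le N}(j+k_j)$ and

$$\varphi_s=4^{-s}(N-T_s)\quad(s<S),\qquad\varphi_S=4^{-S}(N+Q_S),\qquad\varphi=\max_{0\le s\le S}\varphi_s.$$

Note that $\varphi>0$, and that $\varphi_s\le4^{-s}(N+Q_s)$ for every $s$.

**Lemma 8.** *There is an absolute constant $\rho$ such that $\varphi+\frac\rho2\|\cdot\|^2$ is convex and continuous on $\mathcal K$. The point $z_S$ minimizes $\varphi$. For $x,v\in\mathcal K$ with $\varphi(v)\le\varphi(x)$, the directional derivative satisfies*

$$\varphi'(x;v-x)\le-\frac{c}{\alpha N}\|v-x\|^2. \tag{15}$$

**Proof.** At $z_S$, in each stage $s<S$, the sequence $Y$ is constant and at least $2\alpha/3>b(N)$. Hence $\varphi_s(z_S)<0$, and $\varphi(z_S)=\min\varphi_S\le\min\varphi$.

The function $\varphi$ is the maximum of $\varphi_S$ and the finitely many pieces $4^{-s}(N-j-k_j)$. By the implicit function theorem, each piece extends to a $C^2$ function near every point of $\mathcal K$. Fix $x\in\mathcal K$ and a piece $(s,j)$ that attains the maximum at $x$. Write $k=k_j(x)$ and $h=h_j$. Then $j+k=T_s(x)<N$, because $\varphi(x)>0$.

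Let $\nabla$ denote differentiation in the variable $2^sx$. We claim that, at $(k,x)$, if $k\ge1$,

$$\frac ck\le\partial_kh\le\frac Ck,\qquad|\partial_k^2h|\le\frac C{k^2},\qquad\|\nabla h\|\le\frac C{k^{1/2}},\qquad\|\nabla\partial_kh\|\le\frac C{k^{3/2}}. \tag{16}$$

The kernel $\omega_k$ has mass one, is supported on $[0,k/4]$, and satisfies $|\partial_k^n\omega_k|\le Ck^{-1-n}$ for $n=0,1,2$. Also $Q_s(x)\le\alpha$, since an average of $Y$ equals $b(k)>0$. Hence $\|\nabla Q_s\|\le N^{-1/2}\le k^{-1/2}$. The term $Q_s$ does not occur in $\partial_kh$. These facts give the last two bounds.

The first two bounds are immediate for $k\le4$. For $k>4$, let $j'=\lceil j+k/4\rceil$, so that $j'\le j+k/2<N$. Minimality of $j+k$ gives $k_{j'}\ge k/2$, and therefore

$$Y_{j'}\ge b(k_{j'})\ge b(k/2).$$

Thus $U(r)=Y(j+r)-b(k/2)$ is nonnegative and nonincreasing on $[0,k/4]$, and

$$\int\omega_kU=b(k)-b(k/2)\le C.$$

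Since $\omega_k$ is also nonincreasing, Chebyshev's integral inequality gives $\int_0^{k/4}U\le Ck$. The $k$-derivatives of $\omega_k$ have integral zero. So the first two $k$-derivatives of the average in $h$ are $O(k^{-1})$ and $O(k^{-2})$. Together with $\partial_kh\ge b'(k)$, this proves (16).

The Hessian of the piece in $x$ equals the Hessian of $-k_j$ in $2^sx$. Along a unit vector $\xi$, it is

$$\frac{\nabla^2h[\xi,\xi]+2\langle\nabla\partial_kh,\xi\rangle\,\dot k+\partial_k^2h\;\dot k^2}{\partial_kh},\qquad\dot k=-\frac{\langle\nabla h,\xi\rangle}{\partial_kh}.$$

The first term in the numerator is nonnegative. For $k\ge1$, (16) gives $|\dot k|\le C\sqrt k$ and bounds the quotient below by $-C$. For $k<1$, the other two terms vanish. Thus all pieces active at $x$, including possibly the convex function $\varphi_S$, have Hessian at least $-C$ there. For a suitable absolute $\rho$, the function $\varphi+\frac\rho2\|\cdot\|^2$ is locally convex on $\mathcal K$, and hence convex.

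Finally, suppose that $\varphi(v)\le\varphi(x)$. For an active piece we have $k_j(v)\ge k$, so $h(k,v)\le0=h(k,x)$. Since $h(k,\cdot)-Q_s$ is affine,

$$D_xh(k,x)[v-x]\le-\frac{4^s}{4\alpha N}\|v-x\|^2.$$

The derivative of the piece is $4^{-s}D_xh/\partial_kh$, and $0<\partial_kh\le C$. So the piece satisfies (15). The quadratic $\varphi_S$ does too when it is active. Taking the maximum over the active pieces proves (15). □

**The bifunction.** Call a depth $sN+t$ *marked* if $0\le s<S$ and $1\le t\le N/2$. For such a depth, define

$$\varphi^{s,t}=\max\big\{\varphi,\ 4^{-s}(N-t-1+Q_s)\big\}.$$

**Lemma 9.** *The function $\varphi^{s,t}$ depends on the path only through $e_1,\dots,e_{sN+t}$. If $u\in\mathcal K$ and $X_{sN+t}(u)\le\frac14$, then*

$$0\le\varphi^{s,t}(v)-\varphi(v)\le8\|v-u\|^2\qquad\text{for all }v\in\mathcal K.$$

**Proof.** For $s'>s$ and large $N$, (13) gives

$$\varphi_{s'}\le4^{-s}(N/4+Q_s+\alpha/3)\le4^{-s}(N-t-1+Q_s).$$

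So later stages can be omitted from $\varphi^{s,t}$. Earlier stages and $Q_s$ involve only $e_1,\dots,e_{sN}$.

Stage $s$ enters through $\min\{T_s,t+1-Q_s\}$. Since $j+k_j\ge t+1-Q_s$ for $j>t$, this is the largest $\tau\le t+1-Q_s$ such that $h_j(\tau-j,x)\le0$ for all $j\le t$. For $\tau\le t+1$, these conditions involve only $Y_1,\dots,Y_t$. This proves the first assertion.

For the second, put $\tau=\min\{T_s(v),N\}$ and $m=\tau+Q_s(v)-t-1$. Since $\varphi(v)\ge4^{-s}(N-\tau)$, the difference in question is at most $4^{-s}m_+$. Assume that $m>0$. We have $m\le2N$: this is clear if $Q_s(v)\le\alpha$, and otherwise (14) with $j=1$ gives $\tau+Q_s(v)\le1+\alpha$.

Let $j$ be an integer with $t\le j\le\min\{t+m,N\}$. If $Y_j(v)>1$, then $X_{sN+j}(v)>1$. Otherwise (14) gives

$$X_{sN+j}(v)\ge\tau+Q_s(v)-j\ge1.$$

There are at least $m/4$ such indices, and $X_{sN+j}(u)\le\frac14$ at each of them. Hence $\|v-u\|^2\ge4^{-s}\cdot\frac9{16}\cdot\frac m4$, which proves the bound. □

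For $u\in\mathcal K$, let $\varphi^u=\varphi^{s,t}$, where $sN+t$ is the first marked depth with $X_{sN+t}(u)\le\frac14$. If there is none, let $\varphi^u=\varphi$. Define

$$f(u,v)=\varphi^u(v)-\varphi(u)+\frac\rho2\|v-u\|^2. \tag{17}$$

**Theorem 2.** *There is an absolute constant $\kappa_0$ such that, for the class* (A1)–(A3), *all $\kappa\ge\kappa_0$ and all $0<\varepsilon\le\frac12$,*

$$\mathcal N(\kappa,\varepsilon)\ge c\frac{\kappa}{\ln\kappa}\ln\frac1\varepsilon.$$

*This holds for polytopes in Euclidean spaces of sufficiently large dimension, even if each query also returns $\varphi(u)$.*

**Proof.** By Lemmas 8 and 9, the bifunction (17) satisfies (A3), and it satisfies (A2) with $\ell=\rho+16$. Therefore $f'(u,v)=\varphi'(u;v-u)$, and (15) and (3) give (A1) with $\gamma=c/(\alpha N)$. Since $f(u,v)\ge\varphi(v)-\varphi(u)$, the point $v^*=z_S$ solves (1).

Choose an even $N$ of order $\kappa/\ln\kappa$ such that $\ell/\gamma\le\kappa$. Increasing $\ell$ makes this an equality. Take

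$$S=\lfloor\log_2(1/\varepsilon)\rfloor,\qquad u_0=0,\qquad R^2=\tfrac43\alpha^2N\ge\|v^*\|^2.$$

Draw the path uniformly at random. The set $\mathcal K$ and the other inputs do not depend on it.

List the marked depths as $i_1<\dots<i_{n_*}$, where $n_*=SN/2$. Consider a method making fewer than $n_*$ queries, and fix its random choices. After adding dummy queries, we may regard its output as query number $n_*$.

Call the $n$-th query $u$ *good* if $X_{i_n}(u)\le\frac14$. By Lemma 9, the answer to a good $n$-th query, including the value $\varphi(u)$, is determined by $u$ and $e_1,\dots,e_{i_n}$. By induction, the event that the first $n-1$ queries are good, and on that event the $n$-th query itself, are determined by the path above depth $i_n$.

Given that part of the path, $e_{i_n}$ is uniform among $W$ nodes whose flows sum to at most $\alpha$. So the $n$-th query is the first bad one with probability at most $4\alpha/W$. All queries are therefore good with probability at least

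$$1-4\alpha n_*/W\ge\tfrac9{10}.$$

In that event the output $u$ has flow at most $\frac14$ on the last $N/2$ nodes of the path. Thus

$$\|u-v^*\|^2\ge4^{-(S-1)}\frac N2\Big(\alpha-\frac14\Big)^2>4^{-S}R^2\ge\varepsilon^2R^2.$$

Averaging over the method's random choices, we find a path on which it fails with probability at least $9/10$. Hence $\mathcal N(\kappa,\varepsilon)\ge SN/2$. □

**Corollary 1.** *For the class* (A1)–(A3), *uniformly in $\kappa\ge\kappa_0$ and $0<\varepsilon\le\frac12$,*

$$\mathcal N(\kappa,\varepsilon)=\Theta\Big(\frac\kappa{\ln\kappa}\ln\frac1\varepsilon\Big).$$

*In particular, no method achieves $O(\kappa^{\beta}\ln(1/\varepsilon))$ on this class for any $\beta<1$.*

## 4. Illustration

The following examples show the scope of Theorem 1. We report no numerical experiments.

**Example 1.** Let $f(u,v)=\langle Au+Bv+q,v-u\rangle$, where $A$ and $B$ are symmetric, $B$ is positive semidefinite and $A-B$ is positive definite. This is the form of the first test problem in [4]. With $\varphi(u)=\frac12\langle(A+B)u,u\rangle+\langle q,u\rangle$,

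$$f(u,v)-\varphi(v)+\varphi(u)=-\tfrac12\langle(A-B)(v-u),v-u\rangle.$$

So (A1)–(A3) hold with $\ell=\|A-B\|$ and $\gamma=\lambda_{\min}(A-B)$. Here the potential is convex, and classical acceleration is available as well.

**Example 2.** Let $\mathcal K\subset\mathbb R^n$ be compact and convex. Let $\varphi=\max_j\varphi_j$ be a finite maximum of functions with $L$-Lipschitz gradients such that, on $\mathcal K$,

$$\varphi_j(v)\le\varphi_j(u)\ \Longrightarrow\ \langle\nabla\varphi_j(u),v-u\rangle\le-\gamma\|u-v\|^2.$$

This is the gradient form of strong quasiconvexity [8]. It holds, for a suitable $\gamma$, when each $\varphi_j$ is the ratio of a smooth strongly convex function to a positive affine one. Put

$$f(u,v)=\max_j\{\varphi_j(u)+\langle\nabla\varphi_j(u),v-u\rangle\}-\varphi(u).$$

Then (A2) holds with $\ell=L$, condition (A3) is clear, and (3) follows by considering the active indices. A minimizer of $\varphi$ solves (1). Theorem 1 therefore solves these nonsmooth, nonconvex min–max problems, with probability at least $2/3$, using $O((\kappa/\ln\kappa)\ln(1/\varepsilon))$ evaluations of the family $(\varphi_j,\nabla\varphi_j)_j$. The bound does not depend on the dimension or on the number of functions.

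## 5. Conclusions

For potential equilibrium problems satisfying (A1)–(A3), the best possible gain over the classical bound is a factor of order $\ln\kappa$, and a randomized inertial method attains it. The gain comes from the geometry of sublevel sets: in Lemma 5, each dyadic scale contributes a fixed amount. The logarithmic thresholds $b(k)$ of Section 3.2 show that no larger gain is available.

The results have three limitations. The method needs $\ell$, $\gamma$ and $R$, and its constants are too large for practical use. We have not proved the upper bound for deterministic methods. The hard instances have nonsmooth potentials and are strongly pseudomonotone only in the sense of (A1). Theorem 2 therefore does not exclude a larger gain for smooth potentials, or when $f$ itself is required to be strongly pseudomonotone.
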